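\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Weighted and roughly weighted type compositions]{The Weighted and the Roughly Weighted Type Compositions of Complete Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The members of a committee can often be ranked by their influence. Binary voting rules of this kind are called complete simple games, and the sizes of the classes of equally influential agents form the type composition. We determine all type compositions for which every complete simple game is weighted. This proves a conjecture of Kurz and Tautenhahn, which they left open for three, four, and five types of agents. We also solve their problem of determining all type compositions for which every complete simple game is roughly weighted. The proofs need no computer enumeration.
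\end{abstract}
\maketitle

\section{\uppercase{Introduction}}

\noindent
A voting rule is easy to explain if every agent has a weight and a proposal passes exactly when its supporters reach a quota. A little more freedom is gained if ties at the quota may be broken by a separate rule. Games of the first kind are called weighted, and games of the second kind roughly weighted, see \cite{TZ}. Many rules rank the agents by influence and still have no such description. Rules with such a ranking are the complete simple games of Section~\ref{sec:csg}.

Sometimes the existence of weights follows just from the numbers of agents of each type. The oldest instance goes back to \cite{May}: a simple game with one type of agents is weighted. In \cite{KT} a type composition is called weighted if all of its complete simple games are weighted. Kurz and Tautenhahn excluded all compositions with at least six types, gave $18$ further obstructions, and conjectured that everything else is weighted. They proved this for at most two types, settled three individual compositions with more types, and outlined an algorithm for the remaining infinite families. They also asked for the corresponding classification for roughly weighted games.

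Related work uses other parameters. All simple games with at most four agents are roughly weighted \cite{GS}. In \cite{FK} the distance of complete simple games from rough weightedness is studied in terms of the number of agents. The roughly weighted hierarchical games are determined in \cite{HS}. For complete simple games with two types, or with one shift-minimal winning vector, trades between two coalitions decide weightedness \cite{FFK}. To our knowledge, both questions from \cite{KT} have remained open.

Here we answer both. Theorem~\ref{thm:w} confirms the conjecture. Theorem~\ref{thm:r} lists all roughly weighted type compositions; they have at most six types. The method is to record, for each coalition outside one fixed class, how many agents of that class it needs in order to win. We then approximate this function by an additive one. The size of the fixed class almost disappears from the problem, so that whole families can be treated at once.

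\section{\uppercase{Complete simple games}}
\label{sec:csg}

\noindent
Let $N=[n]=\{1,\dots,n\}$ be the set of agents. We write $S+i$ for $S\cup\{i\}$, where $i\notin S$, and $w(S)=\sum_{i\in S}w_i$. Small sets are written as strings of digits, so that $134=\{1,3,4\}$ and $w_{134}=w_1+w_3+w_4$.

\begin{definition}
A simple game declares every coalition $S\subseteq N$ winning or losing, such that $\emptyset$ loses, $N$ wins, and supersets of winning coalitions win. We write $i\sqsupset j$ if $S+i$ wins whenever $S+j$ wins, for all $S\subseteq N\setminus\{i,j\}$. Agents with $i\sqsupset j\sqsupset i$ are equivalent. The game is complete if $\sqsupset$ is a total preorder.
\end{definition}

This relation is due to \cite{Isbell}. In a complete simple game we always assume $1\sqsupset\dots\sqsupset n$. The equivalence classes $N_1,\dots,N_t$ are then consecutive intervals, and $\widehat n=(n_1,\dots,n_t)$ with $n_i=|N_i|$ is the \emph{type composition}. Note that agents of different classes are required to be inequivalent.

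\begin{definition}
A rough representation of a simple game consists of weights $w\in\mathbb R_{\ge0}^n\setminus\{0\}$ and a quota $q$ such that $w(S)\ge q$ for all winning and $w(S)\le q$ for all losing coalitions $S$. The game is roughly weighted if it has a rough representation. It is weighted if it has one with $w(S)<q$ for all losing $S$. A type composition is (roughly) weighted if every complete simple game with this type composition is (roughly) weighted.
\end{definition}

We write $S\succeq S'$ if $|S\cap[j]|\ge|S'\cap[j]|$ for all $j$. Equivalently, $|S|\ge|S'|$, and for $i\le|S'|$ the $i$th smallest element of $S$ is at most that of $S'$. In a complete simple game, $S$ wins if $S\succeq S'$ and $S'$ wins. Conversely, take a non-empty list of pairwise incomparable non-empty coalitions, called \emph{generators}. Letting $S$ win exactly if $S\succeq G$ for some generator $G$ defines a complete simple game. We call $j<n$ a \emph{cut} if $j$ and $j+1$ are inequivalent. The following is part of the parameterization in \cite{CF}.

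\begin{lemma}
\label{lem:cut}
An index $j<n$ is a cut if and only if some generator contains $j$ but not $j+1$.
\end{lemma}
\begin{proof}
Replacing $j$ by $j+1$ in such a generator gives a losing coalition, since the generators are incomparable. Suppose there is no such generator, and let $S\succeq G$ for a generator $G$, where $j\in S$ and $j+1\notin S$. If $j\notin G$ we compare the two sets on $[j-1]$, and otherwise on $[j+1]$. In both cases $|G\cap[j]|\le|S\cap[j]|-1$. So $S\succeq G$ remains true when $j$ is replaced by $j+1$ in $S$.
\end{proof}

\begin{example}
For $n=7$ the generators $12$, $137$, $34567$ give the cuts $1,2,3$, and hence the type composition $(1,1,1,4)$.
\end{example}

\section{\uppercase{(Non-) Weightedness and rough weightedness}}
\label{sec:non}

\noindent
We start with the obstructions. For weightedness they are known.

\begin{lemma}[{\cite[Lemmas 2, 4, and 5]{KT}}]
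\label{lem:KT}
A type composition is not weighted if $t\ge6$, or if it is componentwise at least one of the following vectors of the same length:
\begin{gather*}
(2,4),\ (2,2,2),\ (1,1,5),\ (1,2,3),\ (1,3,2),\ (2,1,4),\ (2,4,1),\\
(1,1,1,3),\ (1,1,3,1),\ (2,1,2,1),\ (2,3,1,1),\ (1,2,2,1),\ (1,2,1,2),\\
(1,1,2,2),\ (1,2,1,1,1),\ (1,1,2,1,1),\ (1,1,1,2,1),\ (1,1,1,1,2).
\end{gather*}
\end{lemma}

Conjecture~1 of \cite{KT} asserts that all type compositions not excluded by this lemma are weighted. For rough weightedness we need new obstructions.

\begin{lemma}
\label{lem:sorted}
A roughly weighted complete simple game has a rough representation which is constant on each class and satisfies $w_1\ge\dots\ge w_n$ and $w_1>0$.
\end{lemma}
\begin{proof}
Average the weights over all permutations preserving the classes. If $j$ is a cut, there is a set $S$ such that $S+j$ wins and $S+(j+1)$ loses, so $w_j\ge w_{j+1}$. Finally, $w\ne0$ gives $w_1>0$.
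\end{proof}

We say that $(m_1,\dots,m_{t'})\in\mathbb N_{>0}^{t'}$ \emph{covers} $(n_1,\dots,n_t)$ if $t'\ge t$ and $m_i\ge n_i$ for all $i\le t$. The next lemma adapts the constructions in Lemmas 2 and 4 of \cite{KT}.

\begin{lemma}
\label{lem:ext}
Suppose that a complete simple game with type composition $\widehat n$ is not roughly weighted and has at least two generators, one of which contains agent $n$. Then no type composition $\widehat m$ covering $\widehat n$ is roughly weighted.
\end{lemma}
\begin{proof}
Let $G\ni n$ and $G'$ be distinct generators. Append agents $n+1,\dots,n+t'-t$. Add those $n+i$ with even $i$ to $G$ and those with odd $i$ to $G'$. The generators stay incomparable, and by Lemma~\ref{lem:cut} the type composition becomes $(n_1,\dots,n_t,1,\dots,1)$. A coalition containing all appended agents wins if and only if its old part wins in the old game.

Next insert further agents, belonging to no generator, directly in front of the classes that are still too small. By Lemma~\ref{lem:cut} they join these classes, so that we reach $\widehat m$. Coalitions without inserted agents keep their status.

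Suppose the new game has a representation as in Lemma~\ref{lem:sorted}. The original agent $1$ lies in the first class and so has positive weight. Restricting to the original agents and subtracting the weight of the appended agents from the quota gives a rough representation of the old game, a contradiction.
\end{proof}

A composition of an integer is a vector of positive integers with that sum. Eight of the sixteen compositions of $5$ play a special role:
$$
\mathcal T=\{(5),\,(3,2),\,(2,3),\,(2,2,1),\,(2,1,2),\,(1,2,2),\,(1,3,1),\,(1,1,2,1)\}.
$$

\begin{lemma}
\label{lem:list}
A type composition is not roughly weighted if it covers one of the following $37$ vectors:
\begin{itemize}
\item $(1,1,\tau)$, where $\tau\ne(5)$ is a composition of $5$;
\item $(1,2,\tau)$, where $\tau$ is a composition of $4$;
\item $(2,\tau)$, where $\tau\in\mathcal T$;
\item $(1,3,3)$, $(1,1,6)$, $(2,1,5)$, $(2,4,1,1)$, $(2,3,1,1,1)$, $(3,1,2,1,1)$.
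\end{itemize}
\end{lemma}

For each vector, the appendix gives a game to which Lemma~\ref{lem:ext} applies. Our main results say that both lists of obstructions are complete.

\begin{theorem}
\label{thm:w}
A type composition $\widehat n=(n_1,\dots,n_t)$ with $n$ agents is weighted if and only if at least one of the following holds:
\begin{itemize}
\item[(a)] $n\le5$;
\item[(b)] $n-n_1\le4$ and $(n_2,\dots,n_t)\notin\{(4),(2,2),(1,2,1)\}$;
\item[(c)] $\widehat n$ is $(1,m)$, $(1,m,1)$, or $(1,m,1,1)$ for some $m\ge1$;
\item[(d)] $\widehat n=(1,1,4)$.
\end{itemize}
These are exactly the type compositions not excluded by Lemma~\ref{lem:KT}.
\end{theorem}

\begin{theorem}
\label{thm:r}
A type composition $\widehat n=(n_1,\dots,n_t)$ with $n$ agents is roughly weighted if and only if at least one of the following holds:
\begin{itemize}
\item[(a)] $n\le6$;
\item[(b)] $n-n_1\le4$;
\item[(c)] $(n_2,\dots,n_t)$ is one of $(4,1)$, $(1,4)$, $(3,1,1)$, $(1,1,3)$, $(2,1,1,1)$, $(1,1,1,2)$, $(1,1,1,1,1)$;
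\item[(d)] $t\ge2$, $n_1=1$, $n-n_1-n_2\le3$, and $(n_3,\dots,n_t)\ne(3)$;
\item[(e)] $\widehat n=(1,1,5)$ or $\widehat n=(2,1,2,1,1)$.
\end{itemize}
\end{theorem}

The finite cases (a) and (d) of Theorem~\ref{thm:w} and (a) of Theorem~\ref{thm:r} go back to computations, see \cite{KT} and \cite{FK}. We include short proofs for them too.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:w}]
Let $\widehat n$ not be excluded by Lemma~\ref{lem:KT}, so that $t\le5$. The case $t=1$ belongs to (b).
\begin{itemize}
\item For $t=2$ we have $n_1=1$ or $n_2\le3$.
\item For $t=3$ we have $n_3\le4$. If $n_3=4$, then $\widehat n=(1,1,4)$. If $n_3=3$, then $n_2=1$. If $n_3=2$, then $n_2=1$ or $\widehat n=(1,2,2)$. If $n_3=1$, then $n_1=1$ or $n_2\le3$.
\item For $t=4$ the pair $(n_3,n_4)$ is $(2,1)$, $(1,2)$, or $(1,1)$. The first forces $\widehat n=(1,1,2,1)$, the second $n_2=1$, and the third $n_1=1$ or $n_2\le2$.
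\item For $t=5$ we have $n_2=\dots=n_5=1$.
\end{itemize}
In every case one of (a)--(d) holds.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:r}]
Let $\widehat n$ satisfy none of (a)--(e). We show that it covers a vector from Lemma~\ref{lem:list}. If $n-n_1=5$, then $n_1\ge2$. Either $(n_2,\dots,n_t)\in\mathcal T$, or this vector equals $(1,2,1,1)$ and $n_1\ge3$. So let $n-n_1\ge6$, and put $s=n-n_1-n_2$.

If $n_2=1$, then $s\ge5$. For $t\ge4$ we cover some $(1,1,\tau)$ in which $\tau$ has sum $5$ and at least two parts. For $t=3$ we cover $(1,1,6)$ or $(2,1,5)$. If $n_2\ge2$ and $s\ge4$, we cover some $(1,2,\tau)$ in which $\tau$ has sum $4$.

There remains $s\le3$, where $n_2\ge6-s\ge3$. If $n_1=1$, we cover $(1,3,3)$, since (d) fails. Let $n_1\ge2$. For $n_2\ge5$ we cover $(2,5)$. Otherwise $s\ge2$, and for $n_3\ge2$ we cover $(2,3,2)$. For $(n_2,n_3)=(4,1)$ we cover $(2,4,1,1)$. For $(n_2,n_3)=(3,1)$ we have $s=3$ and cover $(2,2,1,2)$ or $(2,3,1,1,1)$.
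\end{proof}

\section{\uppercase{Weighted type compositions}}
\label{sec:w}

\subsection{Step 1: Profiles}
Fix a complete simple game and a class $K$ with $m$ agents. For $S\subseteq N\setminus K$ and $0\le x\le m$, let $(x,S)$ denote a coalition consisting of $S$ and $x$ agents of $K$.

\begin{definition}
A profile is a function $h:2^{N\setminus K}\to\mathbb Z$ such that $(x,S)$ wins if and only if $x+h(S)\ge m+1$. The standard profile $g$ assigns to $S$ the number of $x\in\{0,\dots,m\}$ for which $(x,S)$ wins.
\end{definition}

The values of $g$ lie in $\{0,\dots,m+1\}$. Lowering a value $0$ or raising a value $m+1$ gives another profile of the same game. Two agents outside $K$ are equivalent if and only if interchanging them leaves $g$ unchanged.

For a function $h$ on the subsets of a finite set $T$ we put
$$
\osc h=\max h-\min h,\qquad \delta(h)=\min_{w\in\mathbb R^T}\osc(h-w),
$$
where $w$ is read as the additive function $S\mapsto w(S)$. The minimum exists, being the value of a linear program. Adding a constant or an additive function to $h$ does not change $\delta(h)$. Uniform approximation is a classical tool for threshold functions, see \cite{KW}.

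\begin{lemma}
\label{lem:profile}
Let $h$ be a profile of a game. If $\delta(h)\le1$, the game is roughly weighted. If $\delta(h)<1$, it is weighted.
\end{lemma}
\begin{proof}
Choose $w$ and $c$ with $c\le h-w\le c+\delta(h)$. Give weight $1$ to each agent of $K$ and put $q=m+1-c-\delta(h)$. Winning coalitions have weight at least $q$, and losing ones at most $m-c=q-(1-\delta(h))$. Both bounds survive if negative weights are replaced by $0$, since the new weight of a losing coalition is the old weight of one of its subsets.
\end{proof}

\begin{definition}
A function $h:2^T\to\mathbb Z$ is a staircase if all increments $h(S+i)-h(S)$ lie in $\{0,1\}$. Its rise is $h(T)-h(\emptyset)$. A staircase on $T=[k]$ is ordered if $S\succeq S'$ implies $h(S)\ge h(S')$. In this case $j<k$ is a cut of $h$ if interchanging $j$ and $j+1$ changes $h$. The cuts divide $[k]$ into intervals, whose lengths form the type of $h$.
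\end{definition}

Let $T$ consist of the agents after $K$, renumbered as $1,\dots,k$, and let $H$ be any set of agents before $K$. Then $S\mapsto g(H\cup S)$ is an ordered staircase on $T$. Indeed, if $i\in T$, $x<m$, and $(x,H\cup S+i)$ wins, then $(x+1,H\cup S)$ wins, so the increments are at most $1$. In particular, \emph{for $K=N_1$ the standard profile is an ordered staircase of type $(n_2,\dots,n_t)$.}

We write $\overline S=T\setminus S$. The \emph{dual} and the \emph{mirror} of an ordered staircase are
$$
h^*(S)=h(T)+h(\emptyset)-h(\overline S),\qquad h^\circ(S)=|S|-h(\{k+1-i\mid i\in S\}).
$$
Both are ordered staircases with the same value of $\delta$ as $h$. The dual has the same type and rise. The mirror has the reversed type, and its rise is $k$ minus the rise of $h$. Taking $w=0$ for $h$ or for $h^\circ$ shows:
\begin{equation}
\label{eq:rise}
\text{if the rise of $h$ is at most $1$ or at least $k-1$, then $\delta(h)\le1$.}
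\end{equation}

\subsection{Step 2: Staircases on Four Elements}
We use mean increments as weights. They are analogues of the parameters of \cite{Chow}, and they are the coefficients of the least squares approximation in \cite{HH}. Put $\sigma(S)=h(S)+h(\overline S)$. Adding an element to $S$ changes $\sigma$ by a difference of two increments, and hence by at most $1$.

\begin{lemma}
\label{lem:mean}
Let $h$ be a staircase on $T$. If $|T|\le3$, or if $|T|=4$ and $\osc\sigma\le1$, then $\delta(h)<1$.
\end{lemma}
\begin{proof}
If $|T|\le3$, we add elements on which $h$ does not depend until $|T|=4$. Then $\sigma$ is invariant under complementation and under toggling an added element. Up to these operations any two sets differ in at most one element, so $\osc\sigma\le1$. It thus suffices to treat $|T|=4$.

Let $w_i$ be the mean of the eight increments $h(S+i)-h(S)$, and let $r=h-w$. We may assume $\osc r\ge1$. For $F\subseteq T$, the function $S\mapsto h(S\triangle F)+|S\cap F|$ is a staircase with the same $\delta$. Up to additive constants, its functions $\sigma$ and $r$ are $\sigma(S\triangle F)$ and $r(S\triangle F)$. Choosing for $F$ a minimizer of $r$ and subtracting a constant, we may assume that $h(\emptyset)=0$ and
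$$
h(X)-w(X)\ge1\quad\text{for some }X\subseteq T.
$$

\emph{Case $|X|\in\{1,2\}$.} Here $w(X)$ is the mean of the numbers $a_S=h(S\cup X)-h(S)$ over $S\subseteq\overline X$, and $h(X)=a_\emptyset$ is one of them. Any two of them differ by at most $1$. This is clear for $|X|=1$. For $|X|=2$, the difference $a_S-a_{S'}$ is a difference of two increments if $|S\triangle S'|=1$, and it equals $\sigma(S')-\sigma(S)$ if $|S\triangle S'|=2$. Hence $h(X)-w(X)<1$, a contradiction.

\emph{Case $|X|=3$.} Let $Z=\overline X$. For $S\in\{\emptyset,Z\}$ define $a_S$ as before, and let
$c_S=\sum_{U\subseteq X}(-1)^{3-|U|}h(S\cup U)$. The twelve increments in the cube $\{S\cup U\mid U\subseteq X\}$ sum to $4a_S-c_S$. Therefore
$$
h(X)-w(X)=\tfrac12(a_\emptyset-a_Z)+\tfrac18(c_\emptyset+c_Z).
$$
The number $a_\emptyset-a_Z$ is a difference of two increments and so at most $1$. For each $i\in X$, the number $c_S$ is the sum of two increments in direction $i$ minus the other two in that cube. Thus $c_S\le2$, and equality determines all twelve increments. The right-hand side can reach $1$ only if $c_\emptyset=c_Z=2$. But then $a_\emptyset=a_Z$, and it equals $\frac12$, a contradiction.

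\emph{Case $X=T$.} Let $p$ count the $i$ with $h(\{i\})=1$, and let $p'$ count the $j$ with $h(T\setminus\{j\})=h(T)-1$. From $w(T)=\frac18\sum_S(2|S|-4)h(S)$ we get
$$
h(T)-w(T)=\tfrac14\bigl(p+p'-2h(T)\bigr).
$$
So $p+p'\ge2h(T)+4$, which gives $h(T)\le2$. If $h(T)=0$, then $p=p'=0$, which is impossible. If $h(T)=1$, then $p,p'\ge2$. There are then $i\ne j$ with $h(\{i\})=1$ and $h(T\setminus\{j\})=0$, contradicting monotonicity. Hence $h(T)=2$ and $p=p'=4$, so $h$ equals $1$ on all non-empty proper subsets. For this function $\osc\bigl(h(S)-|S|/3\bigr)=\frac23$, so $\delta(h)<1$.
\end{proof}

\begin{lemma}
\label{lem:four}
Every ordered staircase $h$ on $T=[k]$ with $k\le4$ has $\delta(h)\le1$. If $\delta(h)=1$, then $k=4$, the rise is $2$, and the type is $(4)$, $(2,2)$, or $(1,2,1)$. In that case, moreover, $h$ equals $h(\emptyset)$ on all singletons or $h(T)$ on all triples.
\end{lemma}
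\begin{proof}
By Lemma~\ref{lem:mean} we may assume $k=4$ and $\osc\sigma\ge2$. Normalize $h(\emptyset)=0$. Replacing an element of a set by a smaller one raises $h$ by $0$ or $1$, and the complement undergoes the opposite exchange. So an exchange alters $\sigma$ by at most $1$, as does the addition of an element. Since $\sigma(S)=\sigma(\overline S)$, we must have $|\sigma(\emptyset)-\sigma(P)|\ge2$ for some pair $P$.

After mirroring if necessary, $h(T)-h(P)-h(\overline P)\ge2$. As $h(T)-h(P)\le2$ and $h(T)-h(\overline P)\le2$, we obtain $h(P)=h(\overline P)=0$ and $h(T)=2$. Thus $h$ is $0$ on singletons and $1$ on triples. Each of $14$ and $23$ is $\preceq P$ or $\preceq\overline P$, so $h(14)=h(23)=0$. The pairs of value $1$ are therefore none, or $12$ alone, or $12$ and $13$. This gives the three types, and in each case $h(S)-|S|/2\in[-1,0]$. The mirrors of these three functions have the same types and rise, and they equal $2$ on all triples and on $T$.
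\end{proof}

\subsection{Step 3: Weighted Representations}
The next lemma serves both theorems.

\begin{lemma}
\label{lem:11m}
$(1,1,4)$ is weighted and $(1,1,5)$ is roughly weighted.
\end{lemma}
\begin{proof}
Take $K=N_3$, so $m\in\{4,5\}$. For a profile $h$ let $e(h)=h(12)-h(1)-h(2)+h(\emptyset)$. In terms of indicator variables, $h$ is an affine function plus $e(h)(x_1-\frac12)(x_2-\frac12)$, so $\delta(h)\le|e(h)|/2$. By Lemma~\ref{lem:profile} it suffices to find a profile with $|e(h)|\le m-3$.

We have $g(1)>g(2)$, since agents $1$ and $2$ are inequivalent. If $1\le g(S)\le m$ and $i\in\{1,2\}\setminus S$, then $g(S+i)\ge g(S)+1$, because $i$ can replace an agent of $K$.

Let $e(g)>0$. If $g(\emptyset)=0$, we lower this value until $e=0$. Otherwise $1\le g(\emptyset)\le m$, so $g(2)-g(\emptyset)\ge1$ and $g(1)\ge3$. This gives $e(g)\le(m+1-3)-1=m-3$.

Let $e(g)<0$. If $g(12)=m+1$, we raise this value until $e=0$. Otherwise $1\le g(1)\le g(12)\le m$, so $g(12)-g(1)\ge1$ and $g(2)\le m-2$. This gives $-e(g)\le m-3$.
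\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:w}]
Case (d) is Lemma~\ref{lem:11m}. Case (b) follows from Lemmas \ref{lem:profile} and \ref{lem:four} with $K=N_1$.

For (a) take $K=N_1$ again. By Lemma~\ref{lem:four}, only the case $\delta(g)=1$, $k=4$, $m=1$ remains. Then $g(\emptyset)=0$ and $g(T)=2=m+1$. If $g$ vanishes on all singletons, we lower $g(\emptyset)$ to $-1$. Otherwise $g$ equals $2$ on all triples, and we raise $g(T)$ to $3$. The new profile is an ordered staircase of rise $3$, so it has $\delta<1$ by Lemma~\ref{lem:four}.

For (c) take $K=N_2$ and call the first agent $a$. On the set $T$ of the at most two agents after $K$, consider the ordered staircases $g_0(S)=g(S)$ and $g_1(S)=g(S+a)$. Let $d=g_1-g_0$. Adding or exchanging an element changes $d$ by at most $1$. So $\osc d\ge2$ would require $|T|=2$ and $|d(T)-d(\emptyset)|=2$. One of $g_0,g_1$ would then be constant, and the other would be $|S|$ plus a constant. The two agents in $T$ would be equivalent, which they are not. Hence $\osc d\le1$. Subtracting $\min d$ from $g$ on all sets containing $a$ gives a staircase on at most three elements. Thus $\delta(g)<1$ by Lemma~\ref{lem:mean}.
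\end{proof}

\section{\uppercase{Roughly weighted type compositions}}
\label{sec:r}

\subsection{Step 1: Staircases on Five Elements}

\begin{lemma}
\label{lem:five}
Let $h$ be an ordered staircase on $T=[5]$ with $h(\emptyset)=0$, $h(T)=2$, and $\delta(h)>1$. Then its type lies in $\mathcal T$. Moreover, after replacing $h$ by $h^*$ if necessary, $h$ vanishes on all sets with at most two elements and, if the type is $(1,1,2,1)$, equals $1$ on all sets with four elements.
\end{lemma}
\begin{proof}
Let $A=\{S\mid h(S)=0\}$ and $B=\{S\mid h(\overline S)=2\}$. These families determine $h$, contain $\emptyset$, and are closed downwards under $\preceq$. Passing to $h^*$ interchanges them. For $X\in A$ and $Y\in B$ we have $2=h(\overline Y)-h(X)\le|\overline Y\setminus X|$, that is,
\begin{equation}
\label{eq:union}
|X\cup Y|\le3.
\end{equation}

Call a non-negative vector $(w;\alpha,\beta)$ with $w\ne0$ \emph{separating} if
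\begin{itemize}
\item $w(S)\le\alpha$ for $S\in A$ and $w(S)\ge\alpha$ for $S\notin A$,
\item $w(S)\le\beta$ for $S\in B$ and $w(S)\ge\beta$ for $S\notin B$, and
\item $u:=w(T)-\alpha-\beta\ge\max(\alpha,\beta)$.
\end{itemize}
For such a vector $u>0$, and $h(S)=j$ implies $\alpha+(j-1)u\le w(S)\le\alpha+ju$ for $j=0,1,2$. This gives $\osc(h-w/u)\le1$. So no separating vector exists.

If the singleton $1$ lies in neither $A$ nor $B$, then $(1,0,0,0,0;0,0)$ is separating. By duality we may thus assume $1\in A$. Then $A$ contains all singletons, and by \eqref{eq:union} all members of $B$ have at most two elements.

Suppose that $45\in B$. Then $23\notin A$ by \eqref{eq:union}. If also $45\in A$, then $23\notin B$, and $(1,1,1,0,0;1,1)$ is separating. Otherwise $A$ consists of the sets with at most one element. If now $1\in B$, then $(1,1,1,1,1;1,2)$ is separating. If $1\notin B$, put $w_i=1$ for $\{i\}\in B$ and $w_i=2$ for the other $i$. Then $w(T)\ge6$, and $(w;2,2)$ is separating.

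Hence $45\notin B$, so all members of $B$ have at most one element. If $345\notin A$, then $(1,1,1,1,1;2,1)$ is separating. So $345\in A$, and $2\notin B$ by \eqref{eq:union}. If $12\notin A$, then $(1,1,0,0,0;1,0)$ is separating. So $12\in A$, and $h$ vanishes on all sets with at most two elements. Two cases remain. In both we read off the cuts with Lemma~\ref{lem:cut}.

\emph{Case $234\in A$.} By \eqref{eq:union} we have $5\notin B$. So $B=\{\emptyset\}$, and $h$ equals $1$ on all sets with four elements. If $145\notin A$, then $(2,1,1,1,1;3,0)$ is separating. So $145\in A$, and the triples outside $A$ are among $123$, $124$, $125$, $134$, $135$. The sets outside $A$ are then generated by $2345$ together with one of the following lists:
$$
\begin{array}{c|ccccccc}
\text{list}&\text{none}&123&124&125&134&125,134&135\\\hline
\text{type}&(5)&(3,2)&(2,2,1)&(2,3)&(1,3,1)&(1,1,2,1)&(1,2,2)
\end{array}
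$$

\emph{Case $234\notin A$.} If $4\notin B$, then $(1,1,1,1,0;2,0)$ is separating. So $4\in B$, and $235\notin A$ by \eqref{eq:union}. The triples in $A$ are thus among $345\preceq245\preceq145$. The sets outside $A$ are generated by $245$, or by $145$ and $235$, or by $235$. If $3\notin B$, then $B$ contributes the cut $3$, and the types are $(2,1,2)$, $(1,2,2)$, and $(3,2)$, respectively. If $3\in B$, then $245\notin A$ by \eqref{eq:union}, and the type is $(2,3)$.
\end{proof}

\subsection{Step 2: Pairs of Staircases}
Call a function \emph{symmetric} if its value at $S$ depends only on $|S|$.

\begin{lemma}
\label{lem:pair}
Let $g_0,g_1$ be ordered staircases on $[k]$ with $k\le3$. If $k=3$, assume that they are not both symmetric. Then there is a vector $w$ with $\osc(g_0-w)\le1$ and $\osc(g_1-w)\le1$.
\end{lemma}
\begin{proof}
Normalize $g_0(\emptyset)=g_1(\emptyset)=0$ and try $w=(\frac12,\dots,\frac12)$. Along each edge of the cube, $g_i-w$ changes by $\pm\frac12$. So we are done unless $k=3$ and one of the functions, say $g_0-w$, increases by $\frac32$ from some set to its complement. It then increases by $\frac12$ at every step of every shortest path between these two sets, so $g_0$ is additive. Being an ordered staircase, it has the form $g_0(S)=|S\cap[j]|$. Mirroring both functions preserves the hypothesis and the conclusion, and it replaces $j$ by $3-j$. So let $j\in\{0,1\}$.

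Both $w=0$ and $w=(1,0,0)$ work for $g_0$. The first works for $g_1$ if its rise is at most $1$. The second works for $g_1$ if its rise is $2$ and $g_1(1)=g_1(23)=1$. Otherwise the rise is $3$, or it is $2$ with $g_1(1)=0$ or $g_1(23)=2$. Then $g_1$ is symmetric, with values $(0,1,2,3)$, $(0,0,1,2)$, or $(0,1,2,2)$ on the sets of sizes $0,1,2,3$. The hypothesis now forces $j=1$, and $w=(1,1,0)$ works for $g_0$ and for each of these three functions.
\end{proof}

\subsection{Step 3: Rough Representations}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:r}]
We use Lemma~\ref{lem:profile} throughout, with $K=N_1$ except in (d).

Case (b) follows from Lemma~\ref{lem:four}.

For (c), suppose $\delta(g)>1$. By \eqref{eq:rise} the rise is $2$ or $3$. Lemma~\ref{lem:five}, applied to $g$ or $g^\circ$ after subtracting a constant, shows that $(n_2,\dots,n_t)$ or its reverse lies in $\mathcal T$. This is false for all seven vectors in (c).

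For (a), only $n=6$, $n_1=1$, and $\delta(g)>1$ need attention. The values of $g$ lie in $\{0,1,2\}$, so $g(\emptyset)=0$ and $g(T)=2$ by \eqref{eq:rise}. We apply Lemma~\ref{lem:five}. If $g$ vanishes on all sets with at most two elements, then all coalitions with at most three agents lose and all with at least five win. Unit weights and the quota $4$ form a rough representation. If $g^*$ vanishes on these sets, then all coalitions with at most one agent lose and all with at least three win. We then use unit weights and the quota $2$.

For (d), take $K=N_2$, call the first agent $a$, and define $g_0(S)=g(S)$ and $g_1(S)=g(S+a)$ on the agents after $K$. Since $(n_3,\dots,n_t)\ne(3)$, Lemma~\ref{lem:pair} provides a common vector $w$. Extending it by $w_a=\min(g_1-w)-\min(g_0-w)$ gives $\osc(g-w)\le1$.

In (e), the vector $(1,1,5)$ is settled by Lemma~\ref{lem:11m}. For $(2,1,2,1,1)$ suppose $\delta(g)>1$. As $(1,2,1,1)\notin\mathcal T$, the rise is $3$, so $g(\emptyset)=0$ and $g(T)=3=m+1$. The mirror $g^\circ$ has rise $2$ and type $(1,1,2,1)$. By Lemma~\ref{lem:five} it equals $1$ on all sets with four elements or on all singletons. In the first case $g$ equals $3$ on all sets with four elements, and we raise $g(T)$ to $4$. In the second case $g$ vanishes on all singletons, and we lower $g(\emptyset)$ to $-1$. The new profile is an ordered staircase of rise $4$, so it has $\delta\le1$ by \eqref{eq:rise}.
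\end{proof}

\section*{\uppercase{Appendix}}

\subsection*{Examples that are Not Roughly Weighted}
It remains to prove Lemma~\ref{lem:list}. Six certificates suffice for all $37$ examples.

\begin{lemma}
\label{lem:cert}
A complete simple game that has the winning and losing coalitions of one of the following rows is not roughly weighted.
$$
\begin{array}{c|l|l}
&\text{winning}&\text{losing}\\\hline
C_1&12,\ 34567&1567,\ 2345\\
C_2&12,\ 34567&145,\ 1467,\ 2347,\ 2356\\
C_3&12,\ 34567&134,\ 1367,\ 1456\\
C_4&12,\ 3457&134,\ 1567\\
C_5&12,\ 345678&1346,\ 24578\\
C_6&123,\ 45678&1248,\ 1257,\ 1456
\end{array}
$$
\end{lemma}
\begin{proof}
Take a representation as in Lemma~\ref{lem:sorted}. Every row has a winning coalition inside $\{3,\dots,n\}$ and a losing coalition containing $1$. So $w_3=0$ would give $w_1\le q\le0$, a contradiction. We derive $w_3=0$ using only the order of the weights and the fact that no losing coalition is heavier than a winning one.
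\begin{itemize}
\item[$C_1$:] From $w_{345}\le w_1\le w_{34}$ we get $w_5=0$. Then $w_2\le w_{67}=0$.
\item[$C_2$:] From $w_{467}\le w_2\le w_{47}$ we get $w_6=0$. Then $w_{45}\le w_2\le w_{56}$ gives $w_4=0$, and so $w_2=0$.
\item[$C_3$:] From $w_{456}\le w_2\le w_1\le w_{45}$ we get $w_6=0$. Then $w_{34}\le w_2\le w_1\le w_{37}$ gives $w_4=0$, and so $w_1\le w_{45}=0$.
\item[$C_4$:] From $w_{16}\le w_{34}\le w_2$ we get $w_6=0$. Then $w_{34}\le w_2\le w_1\le w_{57}=w_5$ gives $w_3=0$.
\item[$C_5$:] From $w_{346}\le w_2\le w_{36}$ we get $w_4=0$. Then $w_1\le w_{578}=0$.
\item[$C_6$:] We have $\max(w_{48},w_{57})\le w_3\le w_1\le w_{78}$. So $w_4=\dots=w_8=x$ and $w_1=w_2=w_3=2x$ for some $x$. Now $6x=w_{1248}\le w_{45678}=5x$ gives $x=0$.\qedhere
\end{itemize}
\end{proof}

The games below are given by pairwise incomparable generators. Each has at least two generators, one of which contains the last agent. The type composition is read off with Lemma~\ref{lem:cut}. The stated certificate is checked by comparing its coalitions with the generators under $\preceq$.

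In the first group the generators are $12$, $34567$, and the listed coalitions.
{\small
$$
\begin{array}{llc|llc}
(1,1,1,4)&137&C_1&(1,1,1,1,2,1)&136,\,1467&C_1\\
(1,1,2,3)&134&C_1&(1,1,1,2,1,1)&135,\,1456&C_1\\
(1,1,3,2)&145&C_1&(1,1,2,1,1,1)&134,\,1456,\,2345&C_2\\
(1,1,4,1)&1456&C_1&(1,1,1,1,1,1,1)&136,\,145,\,1467&C_1\\
(1,1,1,1,3)&137,\,1467&C_1&(2,5)&\text{none}&C_3\\
(1,1,1,2,2)&135&C_1&(2,3,2)&2345&C_3\\
(1,1,1,3,1)&136&C_1&(2,2,3)&2347&C_3\\
(1,1,2,1,2)&134,\,1457&C_1&(2,2,2,1)&2346&C_3\\
(1,1,2,2,1)&146&C_1&(2,1,3,1)&2356&C_3\\
(1,1,3,1,1)&1456,\,2345&C_2&(2,1,2,2)&2357&C_3\\
(1,1,1,1,1,2)&135,\,1467&C_1&(2,1,1,2,1)&2347,\,2356&C_3
\end{array}
$$}

In the second group the generators are $13$, $34567$, and the listed coalitions.
{\small
$$
\begin{array}{llc|llc}
(1,2,4)&\text{none}&C_1&(1,2,1,1,2)&145,\,1467&C_1\\
(1,2,1,3)&147&C_1&(1,2,1,2,1)&146&C_1\\
(1,2,2,2)&145&C_1&(1,2,2,1,1)&1456,\,2345&C_2\\
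(1,2,3,1)&1456&C_1&(1,2,1,1,1,1)&1457,\,2346&C_2
\end{array}
$$}

In the third group all generators are listed.
{\small
$$
\begin{array}{llc}
(1,3,3)&14,\ 34567&C_1\\
(2,2,1,2)&12,\ 2467,\ 3457&C_4\\
(1,1,6)&12,\ 15678,\ 345678&C_5\\
(2,1,5)&12,\ 23678,\ 345678&C_5\\
(2,4,1,1)&12,\ 24568,\ 34567&C_5\\
(2,3,1,1,1)&12,\ 2345,\ 24568,\ 34567&C_5\\
(3,1,2,1,1)&123,\ 2347,\ 2356,\ 45678&C_6
\end{array}
$$}

Lemmas \ref{lem:cert} and \ref{lem:ext} now give Lemma~\ref{lem:list}, which completes the proof of Theorem~\ref{thm:r}.

\subsection*{Open Problems}
Kurz and Tautenhahn also asked which type compositions force a game to be an intersection of few weighted games. We do not answer this, even for two weighted games. Another task is to determine, for a given type composition, the largest critical threshold value in the sense of \cite{FK}. This would measure how badly rough weightedness can fail outside the list in Theorem~\ref{thm:r}.

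\begin{thebibliography}{99}

\bibitem[Carreras and Freixas, 1996]{CF}
F.~Carreras and J.~Freixas. Complete simple games. \emph{Mathematical Social Sciences} 32:139--155, 1996.

\bibitem[Chow, 1961]{Chow}
C.~K.~Chow. On the characterization of threshold functions. In \emph{Proceedings of the Symposium on Switching Circuit Theory and Logical Design}, 34--38, 1961.

\bibitem[Freixas et al., 2016]{FFK}
J.~Freixas, M.~Freixas, and S.~Kurz. Characterization of threshold functions: state of the art, some new contributions and open problems. arXiv:1603.00329, 2016.

\bibitem[Freixas and Kurz, 2014]{FK}
J.~Freixas and S.~Kurz. On $\alpha$-roughly weighted games. \emph{International Journal of Game Theory} 43, 2014. arXiv:1112.2861.

\bibitem[Gvozdeva and Slinko, 2011]{GS}
T.~Gvozdeva and A.~Slinko. Weighted and roughly weighted simple games. \emph{Mathematical Social Sciences} 61, 2011. arXiv:0912.5364.

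\bibitem[Hameed and Slinko, 2015]{HS}
A.~Hameed and A.~Slinko. Roughly weighted hierarchical simple games. \emph{International Journal of Game Theory} 44, 2015. arXiv:1205.2152.

\bibitem[Hammer and Holzman, 1992]{HH}
P.~L.~Hammer and R.~Holzman. Approximations of pseudo-Boolean functions; applications to game theory. \emph{Zeitschrift f\"ur Operations Research} 36:3--21, 1992.

\bibitem[Isbell, 1956]{Isbell}
J.~R.~Isbell. A class of majority games. \emph{The Quarterly Journal of Mathematics} 7:183--187, 1956.

\bibitem[Kaplan and Winder, 1965]{KW}
K.~R.~Kaplan and R.~O.~Winder. Chebyshev approximation and threshold functions. \emph{IEEE Transactions on Electronic Computers} EC-14, 1965.

\bibitem[Kurz and Tautenhahn, 2014]{KT}
S.~Kurz and N.~Tautenhahn. Classes of complete simple games that are all weighted. In \emph{Proceedings of ICORES 2014}. arXiv:1401.1330.

\bibitem[May, 1952]{May}
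K.~O.~May. A set of independent necessary and sufficient conditions for simple majority decision. \emph{Econometrica} 20:680--684, 1952.

\bibitem[Taylor and Zwicker, 1999]{TZ}
A.~D.~Taylor and W.~S.~Zwicker. \emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.

\end{thebibliography}

\end{document}
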